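\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{problem}{Problem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\PDC}{\mathsf{PDC}}
\newcommand{\DC}{\mathsf{DC}}

\begin{document}
\title{The First-Order Cost of Skipping Observations in Quickest Detection of a Mean Shift in Dependent Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d.\ data, Banerjee and Veeravalli showed that any fixed fraction of the pre-change observations can be skipped without changing the minimax detection delay to first order, as the false alarm rate $\alpha$ goes to zero. The limits of this result are studied for a known mean shift in stationary Gaussian noise with a known spectrum. The duty cycle $\beta$ is measured over the run up to a false alarm. For ARMA noise, the first-order delay is determined under both Lorden's and Pollak's criteria, for all but finitely many $\beta$. In this class, skipping is free if and only if the spectral density has no zero. For first-differenced white noise, every $\beta\in(0,1)$ multiplies Lorden's delay by $4^{1/3}$. Other moving averages give a staircase in $\beta$, or a critical duty cycle below which the delay has order $|\log\alpha|$ instead of $|\log\alpha|^{1/3}$. A strict first-order loss for every $\beta\in(0,1)$ is also proved for fractionally differenced white noise of any positive order.
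\end{abstract}

\section{Introduction}\label{sec:intro}
In quickest change detection, a sensor watches a random sequence whose law changes at an unknown time. It must raise an alarm soon after the change, and only rarely before it. The minimax formulations of Lorden \cite{lorden} and Pollak \cite{pollak} ask for the smallest worst-case mean delay under a bound $\alpha$ on the false alarm rate. For independent and identically distributed (i.i.d.) data, this delay is asymptotic to $|\log\alpha|$ divided by a Kullback--Leibler divergence, and the CuSum algorithm \cite{page} attains it.

In \cite{lai,tart,ltv}, first-order theory is developed for dependent data and for information that grows nonlinearly in time. Fractional Brownian noise is treated in \cite{cf}. These works use every observation.

In \cite{bv12,bv13}, Banerjee and Veeravalli let the sensor skip observations. The main result of \cite{bv13} is that skipping is \emph{free} in the i.i.d.\ model: for each fixed bound $\beta>0$ on the pre-change duty cycle, their DE-CuSum algorithm has the same first-order delay as CuSum. This has since been extended to composite and robust formulations \cite{bv15,hbb}, and to a choice among several experiments \cite{lb25,lb26}. Losses appear when the sampling rate vanishes; see \cite{ct} for transient changes, and \cite{cao} for a risk monitoring model with a sampling rate of order $1/|\log\alpha|$. In all of these works the observations are independent over time.

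In this paper we ask whether skipping remains free under dependence. We consider a known mean shift in stationary Gaussian noise with a known spectrum. We allow randomized policies, and we measure the duty cycle over the run up to a false alarm. Section~\ref{sec:metric} explains why a lower bound needs this change from \cite{bv13}. Our results, for fixed $\beta$ and $\alpha\to0$, are the following.
\begin{itemize}
\item For autoregressive moving average (ARMA) noise, we find the optimal first-order delay under both criteria, for all but finitely many $\beta$ (Theorem~\ref{thm:main}). It solves a finite optimization over periodic sampling schedules. The period is set by the arithmetic of the zeros of the spectral density.
\item For ARMA noise, skipping is free if the spectral density has no zero. Otherwise it is free for no $\beta<1$ (Theorem~\ref{thm:free}).
\item The loss can be an explicit constant factor, a staircase in $\beta$, or a change in the order of growth at a critical duty cycle (Corollaries~\ref{cor:stair} and~\ref{cor:crit}). All three occur for finite moving averages.
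\item For white noise differenced to any real order $k>0$, however small, skipping is free for no $\beta<1$. The loss factor is less than $4$ (Theorem~\ref{thm:frac}).
\end{itemize}

Several ingredients come from earlier work. Our algorithm uses the two-threshold idea of \cite{bv13}. The change of measure in our lower bound follows \cite{lai}; we average it over the change point so that it interacts with the duty cycle. Treating a missing value as a free parameter is standard in time series analysis \cite{gmp}, and the effect of a spectral zero on estimating a mean is classical \cite{aden}. Eigenvalues whose ratios are roots of unity play a similar role in Kalman filtering with erasures \cite{ps}. Lemma~\ref{lem:span} is a weak form of the Skolem--Mahler--Lech theorem \cite{lech}, which we prove by the induction of Szemer\'edi's cube lemma \cite{szem}.

Section~\ref{sec:iid} reviews the i.i.d.\ case. Sections~\ref{sec:form}, \ref{sec:algo} and~\ref{sec:analysis} contain the formulation, the algorithm and the analysis. Section~\ref{sec:curves} gives trade-off curves in closed form. Table~\ref{tab:gloss} lists the main symbols.

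\begin{table}[ht]
\centering
\caption{Glossary}\label{tab:gloss}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline
$A$ & $|\log\alpha|$\\
$x\sim y$, $x\asymp y$ & $x/y\to1$; $x/y$ is bounded away from $0$ and $\infty$\\
$\Prob_\nu$, $\Prob_\infty$ & Law with a change at $\nu$; law with no change\\
$M_t$, $S_t$ & Indicator that $X_t$ is taken; set of slots skipped up to $t$\\
$\tau_N$ & $\min\{\tau,N\}$\\
$\Delta_\nu$ & Mean delay given the history before $\nu$\\
$J(S,\nu,n)$ & Information after $n$ post-change slots, with $S$ skipped\\
$\Z_s$ & Residues modulo $s$\\
$c$, $C$ & Positive constants that may change from line to line\\ \hline
\end{tabular}
\end{table}

\section{Data-Efficient Detection in the i.i.d.\ Model}\label{sec:iid}
The DE-CuSum algorithm accumulates log likelihood ratios while its statistic is nonnegative. When the statistic becomes negative, the sensor sleeps for a time determined by the undershoot, and then restarts at zero. After the change it sleeps for only a bounded expected time. This is why its first-order delay is that of CuSum.

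\subsection{Measuring the duty cycle}\label{sec:metric}
The metric of \cite{bv13} is
\[
\PDC=\limsup_{n}\frac1n\,\E_\infty\Big[\sum_{t<n}M_t\,\Big|\,\tau\ge n\Big],
\]
where $\tau$ is the alarm time. It ignores every finite initial period, so it cannot support a lower bound. To see this, take any policy with $\E_\infty\tau>1/\alpha$, and choose $N$ with $\E_\infty\tau_N\ge1/\alpha$. Follow the policy up to time $N$. If it has not stopped, skip everything and stop at the first head of a fair coin. The false alarm constraint holds and the delay grows by at most $2$, yet $\PDC=0$ whenever it is defined.

We therefore count the observations over the run itself:
\begin{equation}\label{eq:dc}
\DC=\limsup_{N\to\infty}\frac{\E_\infty\big[\sum_{t\le\tau_N}M_t\big]}{\E_\infty\tau_N}.
\end{equation}
For DE-CuSum, $\DC$ is the ratio of its false alarm rate to that of CuSum with the same threshold. The limit of this ratio is computed in \cite[Section V-C]{bv13}, and it can be made arbitrarily small by design. Hence the optimality theorem of \cite{bv13} also holds under \eqref{eq:dc}.

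\subsection{Insights from a dependent example}
The i.i.d.\ argument uses the fact that pre-change data say nothing about post-change noise. The following informal calculation shows what can happen otherwise.

Let $X_t=\theta\,\mathbb{I}_{\{t\ge\nu\}}+\varepsilon_t-\varepsilon_{t-1}$. Along an unbroken run of observations, the partial sums equal a ramp of slope $\theta$, plus white noise, plus an offset. A long pre-change run determines the offset, and then $n$ post-change slots carry the signal energy $\theta^2n^3/3$. One skipped observation just before the change introduces a new offset. Only the centered ramp is then useful, and its energy is $\theta^2n^3/12$. Waking up after the change does not recover the difference.

\section{Minimax Formulation for Dependent Gaussian Noise}\label{sec:form}
Let $\{\varepsilon_t\}_{t\in\Z}$ be i.i.d.\ standard normal, let $\theta\ne0$, and let
\begin{equation}\label{eq:model}
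X_t=\theta\,\mathbb{I}_{\{t\ge\nu\}}+\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad t\ge1 .
\end{equation}
Only the change point $\nu$ is unknown. With $\psi(z)=\sum_j\psi_jz^j$, the spectral density is $|\psi(e^{i\lambda})|^2/2\pi$. We consider two classes.
\begin{itemize}
\item \emph{ARMA noise:} $\psi$ is a real rational function with no pole in $|z|\le1$ and no zero in $|z|<1$. Every nondegenerate stationary Gaussian ARMA law has such a representation.
\item \emph{Fractional noise:} $\psi(z)=(1-z)^k$ for a real $k>0$.
\end{itemize}
In both classes $\psi_0\ne0$ and $\sum_j|\psi_j|<\infty$.

Let $U_0,U_1,\dots$ be i.i.d.\ uniform variables independent of the data. Let $I_t$ be the $\sigma$-field generated by $U_0,\dots,U_t$, by $M_1,\dots,M_t$, and by the $X_j$ with $j\le t$ and $M_j=1$. A policy $\Psi$ consists of $I_{t-1}$-measurable controls $M_t\in\{0,1\}$ and a stopping time $\tau\ge1$ for $\{I_t\}$. For convenience, the controls remain defined after $\tau$. Put $\Delta_\nu=\E_\nu[(\tau-\nu)^+\mid I_{\nu-1}]$ and
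\[
\FAR=\frac1{\E_\infty\tau},\qquad
\CADD=\sup_\nu\E_\nu[\tau-\nu\mid\tau\ge\nu],\qquad
\WADD=\sup_\nu\operatorname*{ess\,sup}\Delta_\nu .
\]
The supremum in $\CADD$ is over those $\nu$ with $\Prob_\infty(\tau\ge\nu)>0$. We always have $\CADD\le\WADD$.

\begin{problem}[Pollak]
Minimize $\CADD(\Psi)$ subject to $\FAR(\Psi)\le\alpha$ and $\DC(\Psi)\le\beta$.
\end{problem}
\begin{problem}[Lorden]
Minimize $\WADD(\Psi)$ subject to $\FAR(\Psi)\le\alpha$ and $\DC(\Psi)\le\beta$.
\end{problem}

We denote the infima by $\CADD^*(\alpha,\beta)$ and $\WADD^*(\alpha,\beta)$. Both are nonincreasing in $\beta\in(0,1]$, and $\beta=1$ imposes no sampling constraint.

\section{The Scheduled CuSum Algorithm}\label{sec:algo}
For a set $S$ of positive integers, let $O=\{1,\dots,\nu+n-1\}\setminus S$. Let $m_O$ and $\Sigma_O$ be the mean and covariance of $X_O$ under $\Prob_\nu$. Define the \emph{information}
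\[
J(S,\nu,n)=m_O^\top\Sigma_O^{-1}m_O .
\]
It is twice the Kullback--Leibler divergence between the laws of $X_O$ with and without the change. Hence it cannot decrease when $O$ is enlarged.

For a policy, let $S_t=\{j\le t:M_j=0\}$. With $O=\{1,\dots,t\}\setminus S_t$ and $t\ge\nu-1$, put
\[
J_{\nu,t}=J(S_t,\nu,t-\nu+1),\qquad
\log\Lambda_{\nu,t}=m_O^\top\Sigma_O^{-1}X_O-\tfrac12J_{\nu,t}.
\]
Recall that $A=|\log\alpha|$. We use the constants
\[
D=A+\log A,\quad D_0=2(\log A)^2,\quad w=\lceil A^2\rceil,\quad
t_*=\lceil e^{(\log A)^2}\rceil,\quad g=\lceil(\log A)^3\rceil .
\]

\begin{algorithm}[Scheduled CuSum: $\Psi(s,R,\ell)$]\label{algo}
Fix integers $s,\ell\ge1$ and a set $R\subseteq\Z_s$. Let
\[
S^0=\{t\ge1:\ t\bmod s\in R,\ \ell\nmid t\}.
\]
Take $X_t$ if $t\notin S^0$, or if $\log\Lambda_{j,i}\ge D_0$ for some $j\le i<t<j+w$. Otherwise skip it. Stop at the first $t$ for which
\[
\max_{j\le t}\log\Lambda_{j,t}\ge D
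\qquad\text{or}\qquad
\max_{j\le\min\{t,t_*\}}\log\Lambda_{j,t}\ge D_0 .
\]
\end{algorithm}

The residue classes outside $R$ are always observed, so the algorithm keeps track of part of the noise. The multiples of $\ell$ reveal a change quickly. Once a candidate change point $j$ crosses the lower threshold, all observations before time $j+w$ are taken.

\begin{remark}
The second stopping condition is a head start, in the spirit of \cite{lc}. It handles changes that occur before a long record has been collected.
\end{remark}

\section{Analysis and Lower Bounds}\label{sec:analysis}
Define the impulse and step responses of the whitening filter by
\[
\sum_{t\ge0}h_tz^t=\frac1{\psi(z)},\qquad \sigma_t=\theta\sum_{j=0}^th_j,\qquad h_t=\sigma_t=0\ \text{ for }t<0.
\]
The next two lemmas, and Theorems~\ref{thm:far}--\ref{thm:lower}, apply to both classes of noise. All lemmas are proved in the appendix. The first says that each missing observation contributes one free parameter to a least squares problem.

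\begin{lemma}\label{lem:info}
We have
\begin{equation}\label{eq:ls}
J(S,\nu,n)=\inf_u\sum_{t<\nu+n}\Big(\sigma_{t-\nu}-\sum_ju_jh_{t-j}\Big)^2,
\end{equation}
where $u$ ranges over real sequences with finite support in $S\cup\{j\le0\}$. Also, $J(S,\nu,n)$ is at least $c_0$ times the number of slots in $[\nu,\nu+n)\setminus S$, where $c_0=\theta^2/(\sum_j|\psi_j|)^2$.
\end{lemma}

The second lemma controls the likelihood ratio under adaptive sampling.

\begin{lemma}\label{lem:lr}
For any policy, $\Lambda_{\nu,t}$ is the density of $\Prob_\nu$ with respect to $\Prob_\infty$ on $I_t$. For every real $\lambda$,
\begin{equation}\label{eq:mgf}
\E_\nu\big[\Lambda_{\nu,t}^{-\lambda}\,e^{\lambda(1-\lambda)J_{\nu,t}/2}\,\big|\,I_{\nu-1}\big]=1 .
\end{equation}
In particular, for $0<\lambda<1$,
\begin{equation}\label{eq:chernoff}
\Prob_\nu\big(\log\Lambda_{\nu,t}<x,\ J_{\nu,t}\ge y\,\big|\,I_{\nu-1}\big)\le e^{\lambda x-\lambda(1-\lambda)y/2}.
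\end{equation}
\end{lemma}

\subsection{Meeting the false alarm and duty cycle constraints}
\begin{theorem}\label{thm:far}
For Algorithm~\ref{algo} and every $N$,
\begin{align}
\Prob_\infty(\tau\le N)&\le t_*e^{-D_0}+e^{-D}\,\E_\infty\tau_N,\label{eq:fa}\\
\E_\infty\Big[\sum_{t\le\tau_N}M_t\Big]&\le\Big(1-\frac{|R|}s+\frac1\ell+we^{-D_0}\Big)\E_\infty\tau_N+s.\label{eq:count}
\end{align}
Hence $\FAR\le\alpha$ for small $\alpha$, and $\DC\le1-|R|/s+1/\ell+o(1)$.
\end{theorem}
\begin{IEEEproof}
Under $\Prob_\infty$, each $\{\Lambda_{j,t}\}_{t\ge j-1}$ is a nonnegative martingale starting at $1$. Given $I_{j-1}$, it reaches $e^{D_0}$ with probability at most $e^{-D_0}$. So the second stopping condition is ever met with probability at most $t_*e^{-D_0}$. Optional stopping gives $\E_\infty\sum_{j\le\tau_N}\Lambda_{j,\tau_N}=\E_\infty\tau_N$. Markov's inequality now gives \eqref{eq:fa}. If $\E_\infty\tau<\infty$, then letting $N\to\infty$ gives $\E_\infty\tau\ge(1-o(1))A/\alpha$.

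At most $(1-|R|/s+1/\ell)\tau_N+s$ slots up to $\tau_N$ lie outside $S^0$. Every other observation is due to some $j\le\tau_N$ whose likelihood ratio reaches $e^{D_0}$, and each such $j$ accounts for at most $w$ observations. Since $\{j\le\tau_N\}\in I_{j-1}$, the expected number of such $j$ is at most $e^{-D_0}\E_\infty\tau_N$. This proves \eqref{eq:count}.
\end{IEEEproof}

\subsection{Delay of the scheduled CuSum algorithm}
\begin{theorem}\label{thm:delay}
Fix $\ell$ and $\eta\in(0,1)$. For small $\alpha$, the following holds for Algorithm~\ref{algo}, all $\nu$ and all integers $n\in[g,w]$. If
\[
\nu\le t_*\qquad\text{or}\qquad J\big(S^0\cap[1,\nu+g),\nu,n\big)\ge2(1+\eta)A,
\]
then $\Delta_\nu\le n+1$ almost surely.
\end{theorem}
\begin{IEEEproof}
All probabilities below are under $\Prob_\nu$ given $I_{\nu-1}$, and all bounds are uniform. The multiples of $\ell$ are always observed. So Lemma~\ref{lem:info} and \eqref{eq:chernoff} with $\lambda=1/2$ give
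\begin{equation}\label{eq:tail}
\Prob(\log\Lambda_{\nu,\nu+i-1}<x)\le\exp\big(x/2-c_0\lfloor i/\ell\rfloor/8\big).
\end{equation}
Thus the event $E=\{\log\Lambda_{\nu,\nu+g-1}\ge D_0\}$ has probability $1-o(1/w)$.

If $\nu\le t_*$, then $\tau<\nu+g$ on $E$. In the other case, all slots in $[\nu+g,\nu+w)$ are observed on $E$, so that $J_{\nu,\nu+n-1}\ge2(1+\eta)A$. Then \eqref{eq:chernoff} with $\lambda=\eta/4$ gives
\[
\Prob(E,\ \tau\ge\nu+n)\le\exp\Big(-\frac\eta4\Big(\frac{\eta A}2-\log A\Big)\Big).
\]
In both cases $\Prob(\tau\ge\nu+n)=o(1/w)$. By \eqref{eq:tail} with $x=D$, we also have $\sum_{i>w}\Prob(\tau\ge\nu+i)=o(1)$. Therefore $\Delta_\nu=\sum_{i\ge1}\Prob(\tau\ge\nu+i)\le n+o(1)$.
\end{IEEEproof}

\subsection{A lower bound for arbitrary policies}
Fix $\eta\in(0,1/4)$ and a policy with $\FAR\le\alpha$ and $\DC\le\beta$. Choose $N$ so large that
\begin{equation}\label{eq:N}
\E_\infty\tau_N\ge\frac1{2\alpha},\qquad \E_\infty|S_{\tau_N}|\ge(1-\beta-\eta)\,\E_\infty\tau_N .
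\end{equation}
We place the change at a typical slot of the pre-change run. For nonnegative $I_{\nu-1}$-measurable variables $Y_\nu$, put
\[
\Q[Y_\nu]=\frac{\E_\infty\big[\sum_{\nu=1}^{\tau_N}Y_\nu\big]}{\E_\infty\tau_N}.
\]
This defines a probability measure on pairs consisting of a change point and a history. Since $\Prob_\nu=\Prob_\infty$ on $I_{\nu-1}$, we have $\Q[\Delta_\nu]\le\CADD$, and $\Delta_\nu\le\WADD$ holds $\Q$-almost surely.

\begin{theorem}\label{thm:lower}
Let $d_\nu\in\{1,\dots,w\}$ be $I_{\nu-1}$-measurable, with $J(S_{\nu-1},\nu,d_\nu)\le2(1-\eta)A$. If $\alpha$ is small enough, depending only on $\eta$, then
\[
\Q(\Delta_\nu<d_\nu-1)\le2w\alpha^{\eta/2}
\qquad\text{and}\qquad
\CADD\ge\Q[d_\nu]-2 .
\]
\end{theorem}
\begin{IEEEproof}
Let $p_\nu=\Prob_\infty(\tau<\nu+w\mid I_{\nu-1})$. Since $\sum_\nu\Prob_\infty(\nu\le\tau<\nu+w)\le w$, we have $\Q[p_\nu]\le2w\alpha$. So $p_\nu\le\alpha^{1-\eta/2}$ outside a set of $\Q$-probability at most $2w\alpha^{\eta/2}$.

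Condition on a history with $\tau\ge\nu$, $p_\nu\le\alpha^{1-\eta/2}$ and $d_\nu=n$. Reveal $X_t$ and $U_t$ for all $\nu\le t<\nu+n$. This determines whether $\tau<\nu+n$. Let $\Lambda$ be the likelihood ratio of this enlarged record, and let $J=J(S_{\nu-1},\nu,n)$. Apply \eqref{eq:mgf} to the policy that takes every observation from time $\nu$ on. It shows that, conditionally under $\Prob_\nu$, $\log\Lambda$ is normal with mean $J/2$ and variance $J$. With $x=(1-3\eta/4)A$,
\[
\Prob_\nu(\tau<\nu+n\mid I_{\nu-1})\le e^xp_\nu+\Prob_\nu(\log\Lambda>x\mid I_{\nu-1})
\le\alpha^{\eta/4}+\alpha^{\eta^2/64}.
\]
For small $\alpha$ this is at most $1/w$, and then $\Delta_\nu\ge n-1$. This proves the first claim. The second follows from $\Q[\Delta_\nu]\ge\Q[d_\nu]-1-2w^2\alpha^{\eta/2}$.
\end{IEEEproof}

\subsection{Asymptotic optimality for ARMA noise}
An \emph{exponential polynomial} here means a real sequence on $\Z$ given by a finite sum $y_t=\sum_{\omega,r}y_{\omega,r}\,t^r\omega^t$, with distinct frequencies $\omega$ of modulus one. Its degree is the largest $r$ that occurs. We write $|y|$ for the Euclidean norm of its coefficients, and $\|y\|_n^2=\sum_{t=0}^{n-1}y_t^2$. The shift $B$ is given by $(By)_t=y_{t-1}$.

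Let $\Omega$ be the set of zeros of $\psi$ on the unit circle. Let $k_\omega$ be the multiplicity of $\omega$, with $k_1=0$ if $1\notin\Omega$. Since $\psi$ is real, $k_\omega=k_{1/\omega}$. Let $V$ be the space of exponential polynomials that use only the terms $t^r\omega^t$ with $\omega\in\Omega$ and $r<k_\omega$. Partial fractions give
\[
h_t=\bar h_t+h^\circ_t,\qquad \sigma_t=\bar\sigma_t+\sigma^\circ_t,\qquad t\ge0,
\]
where $\bar h$ and $\bar\sigma$ are exponential polynomials, and $h^\circ$ and $\sigma^\circ$ decay geometrically. Here $\bar h\in V$, and $\bar h$ contains the term $t^{k_\omega-1}\omega^t$ for each $\omega\in\Omega$. Also $\bar\sigma-B\bar\sigma=\theta\bar h$. Finally, $\bar\sigma\notin V$, because it contains the term $t^{k_1}$.

Define the \emph{period} $s$ as the least positive integer such that $(\omega/\omega')^s=1$ whenever $\omega,\omega'\in\Omega$ and $\omega/\omega'$ is a root of unity. For $R\subseteq\Z_s$, put
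\[
V_R=\operatorname{span}\{B^j\bar h:\ j\in\Z,\ j\bmod s\in R\},\qquad
K_R(n)=\min_{v\in V_R}\|\bar\sigma-v\|_n^2 .
\]
The next lemma gives the growth of $K_R$.

\begin{lemma}\label{lem:exp}
(a) Fix a finite set of frequencies and a bound on the degree. There is a $C$ such that, for large $n$, all such exponential polynomials satisfy
\[
|y|^2+\max_{0\le t<n}y_t^2\le C\|y\|_n^2/n .
\]
(b) $K_R(n)\sim c_R\,n^{2\kappa_R+1}$, where $c_R>0$ and $\kappa_R$ is the least degree of an element of $\bar\sigma+V_R$.
\end{lemma}

The following lemma identifies $K_R$ as the information left when the classes in $R$, counted from the change point, have been skipped.

\begin{lemma}\label{lem:JK}
The following bounds hold as $n\to\infty$, uniformly over the stated $\nu$ and $S$.

(a) Let $F$ be a fixed finite set of negative integers such that the span of $\{B^j\bar h:j\in F\}$ contains $V_R$. If $S\supseteq\nu+F$, then $J(S,\nu,n)\le(1+o(1))K_R(n)$.

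(b) Let $q=\dim V$ and $0\le g=o(n)$. If $\nu\ge n^{2q+1}$ and $S\subseteq\{t<\nu+g:\ (t-\nu)\bmod s\in R\}$, then $J(S,\nu,n)\ge(1-o(1))K_R(n)$.
\end{lemma}

The last lemma explains why aperiodic schedules gain nothing. Skipping a positive fraction of a residue class costs as much as skipping all of it.

\begin{lemma}\label{lem:span}
For each $\delta>0$ there is an $m_0$ with the following property. If $F$ consists of at least $\delta m$ out of $m\ge m_0$ consecutive members of a residue class $\rho$ modulo $s$, then $\{B^j\bar h:j\in F\}$ spans $V_{\{\rho\}}$.
\end{lemma}

Define
\[
n_R=\Big(\frac{2A}{c_R}\Big)^{1/(2\kappa_R+1)},\qquad
\bar n_R=\frac1s\sum_{\varphi\in\Z_s}n_{R-\varphi}.
\]
Since $K_R$ decreases as $R$ grows, $n_R$ is nondecreasing in $R$ for small $\alpha$. Also $g=o(n_R)$ and $n_R=O(A)$. For $x\le1$, let
\[
\Phi(x)=\min\Big\{\sum_R\pi_R\,\bar n_R:\ \sum_R\pi_R|R|\ge xs\Big\},
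\]
where $\pi$ ranges over probability distributions on the subsets of $\Z_s$.

\begin{theorem}\label{thm:main}
Let the noise be ARMA with period $s$. As $\alpha\to0$,
\[
\WADD^*(\alpha,1)\sim\CADD^*(\alpha,1)\sim n_\emptyset .
\]
If $\beta\in(0,1)$ and $\beta s$ is not an integer, then
\begin{equation}\label{eq:main}
\WADD^*(\alpha,\beta)\sim\min_{|R|\ge(1-\beta)s}\ \max_{\varphi\in\Z_s}\,n_{R-\varphi},
\qquad
\CADD^*(\alpha,\beta)\sim\Phi(1-\beta).
\end{equation}
\end{theorem}
\begin{IEEEproof}
On $[0,1]$, $\Phi$ is the lower convex envelope of the points $(j/s,\min_{|R|\ge j}\bar n_R)$. So it is nonnegative and affine between consecutive multiples of $1/s$. If $1-\beta$ is at distance $\delta_0>0$ from these multiples, it follows that
\begin{equation}\label{eq:cont}
|\Phi(1-\beta+x)-\Phi(1-\beta)|\le\frac{|x|}{\delta_0}\,\Phi(1-\beta),\qquad|x|\le\delta_0,
\end{equation}
for every $\alpha$. Fix a small $\eta>0$.

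\emph{Lower bounds.} Let $\beta\in(0,1]$. Take a feasible policy, and choose $N$ as in \eqref{eq:N}. Let $L=sm_0$, with $m_0$ given by Lemma~\ref{lem:span} for $\delta=\eta$. Call $\{(i-1)L+1,\dots,iL\}$ block $i$. Let $R_i$ be the set of residue classes of which at least a fraction $\eta$ is skipped in block $i$, and let $R_0=\emptyset$. For $\nu$ in block $i+1$, set
\[
d_\nu=\lceil(1-2\eta)\,n_{R_i-\nu}\rceil .
\]
The skipped slots of block $i$ form a set $\nu+F$ with $F\subseteq[-2L,-1]$, where $F=\emptyset$ if $i=0$. By Lemma~\ref{lem:span}, the corresponding shifts of $\bar h$ span a space containing $V_{R_i-\nu}$. There are finitely many possible $F$. Hence Lemmas~\ref{lem:exp}(b) and~\ref{lem:JK}(a) give
\[
J(S_{\nu-1},\nu,d_\nu)\le(1+o(1))\,2(1-2\eta)A,
\]
uniformly over policies and histories. So Theorem~\ref{thm:lower} applies for small $\alpha$.

Put
\[
\pi_R=\frac{L\ \E_\infty\,\#\{i:\ 0\le i<\lfloor\tau_N/L\rfloor,\ R_i=R\}}{\E_\infty\tau_N}.
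\]
These weights sum to a number in $[1-2L\alpha,1]$. Block $i$ has at most $(|R_i|/s+\eta)L$ skipped slots. At most $2L$ slots up to $\tau_N$ lie outside the blocks counted in $\pi$. So \eqref{eq:N} gives, for small $\alpha$,
\begin{equation}\label{eq:mass}
\sum_R\pi_R\frac{|R|}s\ge1-\beta-2\eta-4L\alpha\ge1-\beta-3\eta .
\end{equation}
Let $E_{R,\varphi}$ be the event that $\nu\equiv\varphi\pmod s$ and $\nu$ lies in a block $i+1$ with $R_i=R$. These events are disjoint. For each $i$ counted in $\pi_R$, all of block $i+1$ lies in $[1,\tau_N]$. Therefore $\Q(E_{R,\varphi})\ge\pi_R/s$.

Theorem~\ref{thm:lower} now gives $\CADD\ge(1-2\eta)\sum_R\pi_R\bar n_R-2$. Assigning the missing mass of $\pi$ to $\emptyset$ changes the sum by $o(1)$. So, for every $\beta\in(0,1]$ and small $\alpha$,
\begin{equation}\label{eq:caddlow}
\CADD^*(\alpha,\beta)\ge(1-2\eta)\,\Phi(1-\beta-3\eta)-3 .
\end{equation}
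Together with \eqref{eq:cont}, this is the lower bound for Pollak's criterion. Since $\Phi\ge n_\emptyset$, it also gives both lower bounds for $\beta=1$.

For Lorden's criterion, let $\beta<1$ and $j=\lceil(1-\beta)s\rceil$. Take $4\eta\le1-\beta-(j-1)/s$. By \eqref{eq:mass}, $\sum_{|R|\ge j}\pi_R\ge\eta$, so some $R$ with $|R|\ge j$ has $\pi_R\ge\eta2^{-s}$. For small $\alpha$, each $E_{R,\varphi}$ then has $\Q$-probability greater than $2w\alpha^{\eta/2}$. Theorem~\ref{thm:lower} gives
\[
\WADD\ge(1-2\eta)\max_\varphi n_{R-\varphi}-1 .
\]

\emph{Upper bounds.} Consider $\Psi(s,R,\ell)$, and let $n=\lceil(1+2\eta)n_{R-\nu}\rceil$. Since $t_*$ grows faster than any power of $A$, Lemma~\ref{lem:JK}(b) applies with the set $R-\nu$ whenever $\nu>t_*$. With Lemma~\ref{lem:exp}(b), it verifies the hypothesis of Theorem~\ref{thm:delay}. Thus, for small $\alpha$ and all $\nu$,
\begin{equation}\label{eq:up}
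\Delta_\nu\le(1+2\eta)\,n_{R-\nu}+2 .
\end{equation}
For $\beta=1$, take $R=\emptyset$. For Lorden's criterion with $\beta s\notin\Z$, take a minimizer $R$ in \eqref{eq:main}. Then $1-|R|/s\le\lfloor\beta s\rfloor/s<\beta$. By Theorem~\ref{thm:far}, the policy is feasible for a large fixed $\ell$ and small $\alpha$.

For Pollak's criterion, let $\pi$ attain $\Phi(1-\beta+\eta)$. By averaging, we may assume that $\pi$ is invariant under rotations of $\Z_s$. Draw $R$ from $\pi$ at time $0$, run $\Psi(s,R,\ell)$ with a fixed $\ell>2/\eta$, and force a stop at time $N=\lceil2/\alpha\rceil$. By \eqref{eq:fa}, the policy reaches time $N$ with $\Prob_\infty$-probability $1-o(1)$. Hence $\FAR\le\alpha$, and \eqref{eq:count} gives $\DC\le\beta-\eta/2+o(1)$. By \eqref{eq:up} and rotation invariance,
\[
\CADD\le(1+o(1))\big[(1+2\eta)\,\Phi(1-\beta+\eta)+2\big].
\]
Letting $\eta\to0$ and using \eqref{eq:cont} completes the proof.
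\end{IEEEproof}

\begin{remark}
The policy for Lorden's criterion is deterministic. The policy for Pollak's criterion is a mixture, and it meets the duty cycle constraint on average over its initial draw.
\end{remark}

\subsection{When skipping is free}
\begin{theorem}\label{thm:free}
Let the noise be ARMA. If its spectral density has no zero, then for every $\beta\in(0,1]$,
\[
\WADD^*(\alpha,\beta)\sim\CADD^*(\alpha,\beta)\sim\frac{2\psi(1)^2}{\theta^2}\,|\log\alpha| .
\]
If it has a zero, then there is a $c>0$ such that for every $\beta\in(0,1)$,
\[
\liminf_{\alpha\to0}\frac{\CADD^*(\alpha,\beta)}{\WADD^*(\alpha,1)}\ge1+c(1-\beta).
\]
\end{theorem}
\begin{IEEEproof}
If $\Omega=\emptyset$, then $s=1$, $V=\{0\}$ and $\bar\sigma$ is the constant $\theta/\psi(1)$. The first claim follows from Theorem~\ref{thm:main}.

Suppose that $\Omega\ne\emptyset$, so that $\bar h\ne0$. Let $\kappa$ be the degree of $\bar\sigma$, and let $P_n=\sum_{t=0}^{n-1}\bar\sigma_t\bar h_t$. Since $\bar h\in V_{\{0\}}$,
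\[
K_{\{0\}}(n)\le K_\emptyset(n)-P_n^2/\|\bar h\|_n^2 .
\]
From $\bar\sigma-B\bar\sigma=\theta\bar h$ we obtain, by telescoping,
\[
2\theta P_n=\bar\sigma_{n-1}^2-\bar\sigma_{-1}^2+\theta^2\|\bar h\|_n^2 .
\]
If $\bar h$ has degree $\kappa$, then $\|\bar h\|_n^2\asymp n^{2\kappa+1}$ by \eqref{eq:gram}, and $|P_n|\ge cn^{2\kappa+1}$. Otherwise $\bar h$ has degree less than $\kappa$, so $\kappa\ge1$. Differencing lowers the degree only at the frequency $1$, so the leading part of $\bar\sigma$ is a multiple of $t^\kappa$. Then $|P_n|\ge cn^{2\kappa}$ and $\|\bar h\|_n^2\le Cn^{2\kappa-1}$.

In both cases $K_{\{0\}}(n)\le(1-c)K_\emptyset(n)$ for large $n$. With a new constant $c$, it follows that $n_R\ge(1+c)n_\emptyset$ whenever $0\in R$ and $\alpha$ is small. Hence $\bar n_R\ge(1+c|R|/s)\,n_\emptyset$ for all $R$, and $\Phi(x)\ge(1+cx)\,n_\emptyset$. The claim follows from \eqref{eq:caddlow}.
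\end{IEEEproof}

\subsection{Fractional noise}
The loss is not confined to rational spectra. For real $k>0$, put
\[
b_k=\frac{\Gamma(2k+1)}{\Gamma(k+1)^2},\qquad r_k=b_k^{2/(2k+1)} .
\]
The number $b_k$ is the mean of $|1-z|^{2k}$ over the unit circle. So $b_k<4^k$ and $r_k<4$.

We use two classical facts about stationary noise with $\psi(z)=(1-z)^k$.
\begin{itemize}
\item[(F1)] The error variance in predicting a value from the $i$ preceding values is
\[
\frac{\Gamma(i+1)\Gamma(i+1+2k)}{\Gamma(i+1+k)^2}=1+O(1/i).
\]
This is the ratio of two consecutive Toeplitz determinants evaluated in \cite{bw}.
\item[(F2)] The best linear unbiased estimator of a constant mean from $n$ consecutive values has variance asymptotic to $\Gamma(2k+1)\Gamma(2k+2)\Gamma(k+1)^{-2}\,n^{-2k-1}$ \cite{aden}.
\end{itemize}

\begin{theorem}\label{thm:frac}
Let $\psi(z)=(1-z)^k$ with $k>0$, and let
\[
n_0=\big(2(2k+1)\Gamma(k+1)^2A/\theta^2\big)^{1/(2k+1)} .
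\]
Then $\WADD^*(\alpha,1)\sim\CADD^*(\alpha,1)\sim n_0$. There is a $c(k)>0$ such that for every $\beta\in(0,1)$,
\[
1+c(k)(1-\beta)\le\liminf_{\alpha\to0}\frac{\CADD^*(\alpha,\beta)}{n_0}
\le\limsup_{\alpha\to0}\frac{\WADD^*(\alpha,\beta)}{n_0}\le r_k .
\]
\end{theorem}
\begin{IEEEproof}
Here $h_t>0$ for $t\ge0$, $h_t\sim t^{k-1}/\Gamma(k)$, and $\sigma_t\sim\theta t^k/\Gamma(k+1)$. Thus
\[
K(n):=\sum_{t<n}\sigma_t^2\sim2A\,(n/n_0)^{2k+1}.
\]

\emph{Lower bound.} Let $\beta\in(0,1]$ and $m=\lceil n_0\rceil$. Let $F=(S_{\nu-1}-\nu)\cap[-m,-1]$, $x_\nu=|F|/m$ and $f_t=\sum_{j\in F}h_{t-j}$. Take $n\in[m/2,2m]$. All terms $\sigma_tf_t$ have the same sign. Keeping those with $n/2\le t<n$ gives the first bound below, and Young's inequality gives the second:
\[
\Big|\sum_{t<n}\sigma_tf_t\Big|\ge c|\theta|\,x_\nu m^{2k+1},\qquad
\sum_{t<n}f_t^2\le|F|\Big(\sum_{i\le3m}h_i\Big)^2\le Cx_\nu m^{2k+1}.
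\]
In \eqref{eq:ls}, take $u$ to be the best multiple of the indicator of $\nu+F$. For large $m$ this gives
\[
J(S_{\nu-1},\nu,n)\le(1-c_1x_\nu)K(n),
\]
where $c_1\in(0,1/2]$ depends only on $k$. Put $c(k)=c_1/(2k+1)$, so that $(1+c(k)x)^{2k+1}(1-c_1x)\le1$ on $[0,1]$. Theorem~\ref{thm:lower} then applies with
\[
d_\nu=\lceil(1-2\eta)(1+c(k)x_\nu)\,n_0\rceil .
\]
Each skipped slot up to $\tau_N-m$ contributes $1$ to $\sum_{\nu\le\tau_N}x_\nu$. By \eqref{eq:N}, $\Q[x_\nu]\ge1-\beta-\eta-2m\alpha$. The lower bound follows, including the case $\beta=1$.

\emph{Upper bound for $\beta<1$.} Use $\Psi(1,\Z_1,\ell)$ with $1/\ell<\beta$. By (F2), the observations in $[\nu+g,\nu+n)$ alone have information $(1+o(1))K(n)/b_k^2$ when $g=o(n)$. Apply Theorems~\ref{thm:far} and~\ref{thm:delay} with $n=\lceil(1+2\eta)r_kn_0\rceil$.

\emph{Upper bound for $\beta=1$.} Use $\Psi(1,\emptyset,1)$, and let $n=\lceil(1+2\eta)n_0\rceil$ and $\nu>t_*$. Let $\Sigma$ be the covariance of $(X_\nu,\dots,X_{\nu+n-1})$ given $X_1,\dots,X_{\nu-1}$. Let $\Sigma_*$ be its covariance given all $\varepsilon_t$ with $t<\nu$. Then
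\[
J(\emptyset,\nu,n)=\theta^2\mathbf 1^\top\Sigma^{-1}\mathbf 1,\qquad K(n)=\theta^2\mathbf 1^\top\Sigma_*^{-1}\mathbf 1 .
\]
The eigenvalues of $\Sigma_*^{-1}\Sigma$ are at least $1$. Since $\det\Sigma_*=1$, (F1) shows that their product is $1+O(n/\nu)$. Hence $J(\emptyset,\nu,n)\ge(1-o(1))K(n)$, and Theorem~\ref{thm:delay} applies.
\end{IEEEproof}

\section{Trade-off Curves}\label{sec:curves}
We evaluate Theorem~\ref{thm:main} for two families of moving averages. The first is ordinary or seasonal differencing.

\begin{corollary}\label{cor:stair}
Let $\psi(z)=(1-z^p)^k$ with integers $p,k\ge1$, and put
\[
f(x)=\big(x+(1-x)/b_k^2\big)^{-1/(2k+1)} .
\]
Let $\hat f$ be the piecewise linear interpolation of $f$ at the multiples of $1/p$. If $\beta\in(0,1)$ and $\beta p\notin\Z$, then as $\alpha\to0$,
\[
\frac{\WADD^*(\alpha,\beta)}{\WADD^*(\alpha,1)}\to f\Big(\frac{\lfloor\beta p\rfloor}p\Big),\qquad
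\frac{\CADD^*(\alpha,\beta)}{\CADD^*(\alpha,1)}\to\hat f(\beta).
\]
For $p=1$, the two limits are $r_k$ and $\beta+(1-\beta)r_k$.
\end{corollary}
\begin{IEEEproof}
The period is $p$. The sequence $\bar h$ is a polynomial of degree $k-1$ on the multiples of $p$, and is zero elsewhere. So $V_R$ consists of the sequences that are polynomials of degree less than $k$ on each class in $R$, and zero on the other classes. Also $\bar\sigma_t=\theta\binom{\lfloor t/p\rfloor+k}{k}$ for $t\ge0$.

The minimization defining $K_R$ splits over the classes. In $L^2[0,1]$, the squared norm of $x^k$ is $1/(2k+1)$. That of the monic Legendre polynomial of degree $k$ is $1/((2k+1)b_k^2)$. Hence
\[
\frac{K_R(n)}{K_\emptyset(n)}\to1-\frac{|R|}p+\frac{|R|}{p\,b_k^2},
\]
and $n_R=f(1-|R|/p)\,n_\emptyset$. Since $f$ is decreasing and convex, Theorem~\ref{thm:main} gives the result.
\end{IEEEproof}

Thus, for $p=1$, Lorden's delay loses the factor $r_k$ whether one percent or ninety-nine percent of the observations are skipped. We have $r_1=4^{1/3}$, $r_2=36^{1/5}$ and $r_k\to4$. Table~\ref{tab:curves} lists some values of the limits.

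\begin{table}[ht]
\centering
\caption{Limiting ratio of the optimal delay to the delay with full sampling}\label{tab:curves}
\begin{tabular}{|c|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{$\psi(z)=1-z$}&\multicolumn{2}{c|}{$\psi(z)=1-z^4$}\\ \hline
$\beta$&Lorden&Pollak&Lorden&Pollak\\ \hline
$1/8$&1.587&1.514&1.587&1.452\\
$3/8$&1.587&1.367&1.317&1.243\\
$5/8$&1.587&1.220&1.170&1.121\\
$7/8$&1.587&1.073&1.072&1.036\\ \hline
\end{tabular}
\end{table}

For the second family, repeated moving sums, the loss factor is unbounded.

\begin{corollary}\label{cor:crit}
Let $\psi(z)=(1+z+\dots+z^{p-1})^k$ with integers $p\ge3$ and $k\ge2$. If $2/p<\beta\le1$, then
\[
\WADD^*(\alpha,\beta)\asymp\CADD^*(\alpha,\beta)\asymp|\log\alpha|^{1/(2k-1)} .
\]
If $0<\beta<2/p$, then
\[
\WADD^*(\alpha,\beta)\sim\frac{2p^{2k}}{\theta^2}|\log\alpha|,\qquad
\CADD^*(\alpha,\beta)\sim\Big(1-\frac{\beta p}2\Big)\frac{2p^{2k}}{\theta^2}|\log\alpha| .
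\]
\end{corollary}
\begin{IEEEproof}
The set $\Omega$ consists of the $p$th roots of unity other than $1$. So $s=p$ and $\dim V=k(p-1)$. Write the leading part of $\bar h$ as $t^{k-1}\sum_\omega a_\omega\omega^t$, where every $a_\omega\ne0$. For $0\le i<k$, the leading part of $(B^p-1)^iB^\rho\bar h$ is a nonzero multiple of $t^{k-1-i}\sum_\omega a_\omega\omega^{-\rho}\omega^t$.

Up to scaling, the $p$ vectors $(\omega^{-\rho})_{\omega\in\Omega}$ satisfy only one linear relation: their sum is zero. So any $p-1$ of them are independent, and $V_R=V$ when $|R|\ge p-1$. In that case $\bar\sigma+V_R$ contains the constant $\theta/p^k$, and \eqref{eq:gram} gives $n_R=2p^{2k}A/\theta^2$.

The leading coefficients of $\bar\sigma$ are $\theta a_\omega/(1-\omega^{-1})$. All expansions of $1/(1-\omega^{-1})$ in the above vectors have the form
\[
\frac1{1-\omega^{-1}}=\sum_{\rho=0}^{p-1}\Big(\mu-\frac\rho p\Big)\omega^{-\rho}
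\]
for a scalar $\mu$. At most one coefficient vanishes. So for $|R|\le p-2$, no element of $V_R$ cancels the leading part of $\bar\sigma$. Then $\kappa_R=k-1$ and $n_R\asymp A^{1/(2k-1)}=o(A)$.

For $\beta<2/p$, the least mass that a feasible $\pi$ can put on $\{|R|\ge p-1\}$ is $1-\beta p/2$. It is attained by mixing sets of sizes $p$ and $p-2$. Theorem~\ref{thm:main} now gives the claims when $\beta p\notin\Z$. The remaining values follow by monotonicity in $\beta$.
\end{IEEEproof}

For example, the moving average with weights $1,2,3,2,1$ has the critical duty cycle $2/3$. The optimal delay has order $|\log\alpha|^{1/3}$ above it, and order $|\log\alpha|$ below it.

\section{Conclusions and Future Work}
For a known mean shift in Gaussian ARMA noise, with the duty cycle \eqref{eq:dc}, the conclusion of \cite{bv13} holds exactly when the spectral density has no zero. When it has one, pre-change observations carry information that cannot be recovered after the change. Periodic schedules with a wake-up rule, mixed in the case of Pollak's criterion, are then first-order optimal whenever $\beta s\notin\Z$.

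We have not determined the first-order delay in general at the finitely many $\beta\in(0,1)$ with $\beta s\in\Z$. For fractional noise of non-integer order, we have only bounded the constant. Algorithm~\ref{algo} tracks every candidate change point, and a recursive version would be useful. So would non-asymptotic bounds for spectra that are small but positive.

\section*{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:info}]
First set $\varepsilon_t=0$ for $t\le-r$, and extend \eqref{eq:model} to the slots $-r<t<\nu+n$. The inverse covariance on these slots is $H^\top H$, where $H=(h_{t-j})$. The matrix $H$ maps the mean vector to $(\sigma_{t-\nu})$. By the Schur complement formula, the quadratic form of the marginal on $O$ is the minimum of the full quadratic form over the coordinates outside $O$. This gives \eqref{eq:ls} with $u$ restricted to $j>-r$. As $r\to\infty$, the covariance on $O$ converges to the invertible matrix $\Sigma_O$, and the minima decrease to the infimum.

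The second claim holds because no eigenvalue of $\Sigma_O$ exceeds $(\sum_j|\psi_j|)^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lr}]
Fix $O\subseteq\{1,\dots,t\}$. The intersection of an event in $I_t$ with the event that the observed set is $O$ is determined by $X_O$ and $U_0,\dots,U_t$. On this event, the likelihood ratio is therefore that of the Gaussian vector $X_O$, which is $\Lambda_{\nu,t}$.

The same argument applies with $\theta$ replaced by $(1-\lambda)\theta$. The density of that law with respect to $\Prob_\nu$ on $I_t$ is $\Lambda_{\nu,t}^{-\lambda}e^{\lambda(1-\lambda)J_{\nu,t}/2}$. This is a $\Prob_\nu$-martingale that equals $1$ at $t=\nu-1$, which proves \eqref{eq:mgf}. Markov's inequality gives \eqref{eq:chernoff}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exp}]
By Riemann sums and summation by parts,
\[
\frac1n\sum_{t=0}^{n-1}\Big(\frac tn\Big)^{r+r'}\Big(\frac{\omega}{\omega'}\Big)^t\to\frac{\mathbb{I}_{\{\omega=\omega'\}}}{r+r'+1}.
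\]
The limit is a direct sum of Hilbert matrices, so it defines a positive definite form $G$. Let $y^{(n)}$ be the vector with entries $n^ry_{\omega,r}$. Then, uniformly in $y$,
\begin{equation}\label{eq:gram}
\|y\|_n^2=(1+o(1))\,n\,G(y^{(n)}).
\end{equation}
Both $|y|$ and $\max_{0\le t<n}|y_t|$ are at most $C|y^{(n)}|$. This proves (a).

For (b), choose $v_0\in\bar\sigma+V_R$ of least degree $\kappa_R$. It is nonzero because $\bar\sigma\notin V$. Choose a basis $v_1,\dots,v_m$ of $V_R$ by successively extending bases of its subspaces of degree at most $0,1,2,\dots$. The vector $n^{-\deg v_i}v_i^{(n)}$ converges to the coefficient vector of the leading part of $v_i$.

These $m+1$ leading parts are linearly independent over the reals. Indeed, a relation among them splits by degree, and so gives a combination of the $v_i$ of one degree whose leading parts cancel. If $v_0$ occurs in it, this contradicts the choice of $v_0$. If not, it contradicts the choice of the basis.

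The squared $G$-distance from $n^{-\kappa_R}v_0^{(n)}$ to the real span of $v_1^{(n)},\dots,v_m^{(n)}$ is a ratio of Gram determinants of the rescaled vectors. It therefore has a positive limit $c_R$. Now apply \eqref{eq:gram}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:JK}]
Measure time from $\nu$. For $u$ as in \eqref{eq:ls}, write
\[
e_t=\sigma_t-\sum_ju_jh_{t-j},\qquad\|e\|^2=\sum_{t<n}e_t^2,\qquad
x=\sum_ju_jB^j\bar h,\qquad y=\bar\sigma-x .
\]

(a) Choose $u$ supported on $F$ so that $x\in V_R$, $\|y\|_n^2=K_R(n)$, and the Euclidean norm of $u$ is at most $C|x|$. Since $\bar\sigma\notin V$, $|y|$ is bounded away from zero, so $|x|\le C|y|$. For $t<0$, the residual $e_t$ is $O(|y|)$, and it is nonzero for only boundedly many $t$. For $t\ge0$,
\[
e_t-y_t=\sigma^\circ_t-\sum_ju_jh^\circ_{t-j},
\]
and this sequence has $\ell^2$ norm $O(|y|)$. By Lemma~\ref{lem:exp}(a),
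\[
\|e\|\le\|y\|_n+C|y|\le(1+Cn^{-1/2})K_R(n)^{1/2}.
\]

(b) Let $u$ be any admissible sequence. Each $j$ in its support satisfies either $j\le-\nu$, or both $j<g$ and $j\bmod s\in R$. We show that $\|y\|_n$ is not much larger than $\|e\|$, and that $x$ is close to $V_R$.

From some index $t_0$ on, $h^\circ$ and $\sigma^\circ$ satisfy a common linear recursion, of order $d_0$ say, all of whose solutions decay geometrically. Put $g_1=g+t_0$. Then $z=e-y$ satisfies this recursion on $t\ge g_1$. The solution space has finite dimension, so
\[
\sum_{t\ge g_1}|z_t|\le C\Big(\sum_{g_1\le t<g_1+d_0}z_t^2\Big)^{1/2}.
\]
Let $Y=\max_{0\le t<n}|y_t|$. For large $n$, completing the square gives
\[
\|e\|^2\ge\sum_{g_1\le t<n}\big(y_t^2-2Y|z_t|+z_t^2\big)\ge\|y\|_n^2-(g_1+C^2)Y^2 .
\]
By Lemma~\ref{lem:exp}(a) and $g=o(n)$, we obtain
\begin{equation}\label{eq:ye}
\|y\|_n\le(1+o(1))\|e\| .
\end{equation}

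Next, for $i\le0$ let $x^{[i]}=\sum_{j<i}u_jB^j\bar h$. If $i>-\nu$, then $x-x^{[i]}\in V_R$. Since $\sigma_t=0$ for $t<0$, we have $u_j=-\sum_{l\ge0}\psi_le_{j-l}$ for $j<0$. Also $\sum_l\psi_lB^l=0$ on $V$, because $\psi$ vanishes to order $k_\omega$ at $1/\omega$. Substitution gives
\[
B^{-i}x^{[i]}=-\sum_{r\ge1}e_{i-r}\sum_{l<r}\psi_lB^{l-r}\bar h=\sum_{r\ge1}e_{i-r}\,\xi_r,
\qquad \xi_r=\sum_{l\ge r}\psi_lB^{l-r}\bar h .
\]
The $\psi_l$ decay geometrically and $|B^l\bar h|$ grows at most polynomially, so $\sum_r|\xi_r|<\infty$. By Young's inequality,
\[
\sum_{i\le0}|B^{-i}x^{[i]}|^2\le C\|e\|^2 .
\]
Let $\phi$ be a linear functional of norm one on $V$ that vanishes on $V_R$. Since $B^sV_R=V_R$, we have $\phi(B^{sj}x)=\phi(B^{sj}x^{[-sj]})$ for $0\le j<\nu/s$. Therefore
\[
\sum_{0\le j<\nu/s}\phi(B^{sj}x)^2\le C\|e\|^2 .
\]
As a function of $j$, $\phi(B^{sj}x)$ is an exponential polynomial with frequencies among the $\omega^{-s}$ and with bounded degree. Lemma~\ref{lem:exp}(a) gives $\phi(x)^2\le C\|e\|^2/\nu$. So there is a $v\in V_R$ with $|x-v|\le C\nu^{-1/2}\|e\|$. Consequently
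\[
K_R(n)^{1/2}\le\|y\|_n+\|x-v\|_n\le\|y\|_n+Cn^q\nu^{-1/2}\|e\| .
\]
By \eqref{eq:ye} and $\nu\ge n^{2q+1}$, the right side is at most $(1+o(1))\|e\|$, uniformly in $u$. Taking the infimum over $u$ proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:span}]
Let $T=B^s$ on $V$. Its eigenvalues are the $\omega^{-s}$ with $\omega\in\Omega$. By the definition of $s$, for each $d\ge1$ the map $z\mapsto z^d$ is injective on these eigenvalues. Its derivative there is nonzero. By Hermite interpolation of the local inverses, $T$ is a polynomial in $T^d$. So every $T^d$-invariant subspace of $V$ is invariant under $T$, and hence under $T^{-1}$.

Let $v=B^{j_0}\bar h$, where $j_0$ is the first of the $m$ members of the class. Then $V_{\{\rho\}}=\operatorname{span}\{T^iv:i\in\Z\}$. Relabel $F$ as a subset of $\{0,\dots,m-1\}$, and let $W(F)=\operatorname{span}\{T^iv:i\in F\}$. We prove by induction on $r$ that, for each $\delta>0$ and all large $m$,
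\[
|F|\ge\delta m\quad\Longrightarrow\quad\dim W(F)\ge\min\{r,\dim V_{\{\rho\}}\}.
\]
The case $r=0$ is trivial. Assume the claim for $r$.

At most $\delta m/2$ gaps between consecutive elements of $F$ exceed $2/\delta$. For large $m$, at least $\delta m/4$ gaps are therefore at most $2/\delta$. So, for some $d\ge1$, the set $F'=\{i\in F:i+d\in F\}$ has at least $\delta^2m/8$ elements. Now
\[
W(F)\supseteq W(F')+T^dW(F').
\]
If $W(F')$ is $T^d$-invariant, then it contains every $T^iv$ and equals $V_{\{\rho\}}$. Otherwise $\dim W(F)>\dim W(F')$, and the induction hypothesis for $F'$ gives the claim for $r+1$. Taking $r=\dim V$ proves the lemma.
\end{IEEEproof}

\end{document}
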